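\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Certifying Regions of Attraction from\\ Logarithmically Many Real Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We ask how many finite-length trajectories are needed to guarantee, without a model, that \emph{every} point of a ball lies in the region of attraction (ROA) of an equilibrium. Existing guarantees of this kind cover the ball with samples, at a cost exponential in the state dimension. We show that smoothness can replace covering. Our test scales a random initial condition and a small random dither by a few amplitudes, interpolates the resulting trajectories, and checks that the coefficients decay. It accepts a ball that is not contained in the ROA with probability at most $\beta$. For analytic systems it uses $O(\log\kappa\,\log(1/\beta))$ real, noisy trajectories, where $\kappa$ is polynomial in the dimension, the recurrence time, the inverse disturbance margin and a prior bound on the dynamics. That prior bound does not affect the certified radius. Analyticity is not essential: $\log_2\kappa$ bounded derivatives suffice, and with fewer we determine the exponent of the radius at which the cost becomes exponential. The proof rests on a fixed-point argument showing that finitely many derivatives of the dithered response imply recurrence, and on an anti-concentration inequality that withstands adversarial perturbations.
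\end{abstract}

\section{Introduction}
The region of attraction (ROA) of an equilibrium describes the perturbations from which a nonlinear system recovers, and estimating it is a classical task of control theory~\cite{khalil}. For a large simulator or a closed loop with learned components, trajectories are often the only usable information. It is easy to test from trajectories whether \emph{most} initial conditions come back. A stability margin, however, is a statement about \emph{all} initial conditions of a given size, and in high dimension the dangerous ones may fill an exponentially small part of the ball. This paper is about the cost of passing from most to all.

\subsubsection{Related Work}
We group earlier methods by how much they know about the dynamics.

\noindent\textit{Exact Models:}
Given the equations, one can search for a Lyapunov function~\cite{giesl}, bound the convergence radius of a Volterra series by majorants~\cite{helie}, or propagate Taylor polynomials with rigorous remainders~\cite{makino}. Many of the underlying decision problems are NP-hard~\cite{ahmadi}.

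\noindent\textit{Inexact Models:}
Gaussian process~\cite{berkenkamp} and Lipschitz~\cite{tacchi} descriptions of the uncertainty allow a Lyapunov inequality to be checked robustly. The data must make the uncertainty small throughout the region of interest.

\noindent\textit{Model-free:}
Our starting point is the work of Shen, Bichuch and Mallada~\cite{shen}, who replace invariance by recurrence and shrink a candidate set whenever a random trajectory fails to return. If the candidate meets no other limit set, their procedure almost surely ends inside the ROA. They bound the number of counter-examples but not the number of trajectories, so one does not know when to stop. The closest finite guarantee is due to Siegelmann, Paganini and Mallada~\cite{siegelmann}, who certify decay to an $\varepsilon$-neighborhood of the equilibrium in $\RR^d$ from $O(C^d\log(1/\varepsilon))$ trajectories. The guarantees for all points in~\cite{boffi,liu} also rest on covering. For the related task of recovering reachable sets of Lipschitz systems from independent samples, exponential dependence on dimension and horizon is unavoidable~\cite{limits}. Statistical methods scale better, but they tolerate a fraction of bad points~\cite{cunis} or rely on an extreme value approximation~\cite{score}.

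\subsubsection{Contributions}
We give a test that guarantees recurrence of an entire ball, and its containment in the ROA, from a number of trajectories that is logarithmic in both the dimension and the horizon. It assumes neither that the equilibrium is stable nor that other limit sets are absent. It needs a bound on higher derivatives, which may be very crude, and the ability to restart the system from a chosen real state.
\begin{itemize}
\item We prove that if the first $O(\log\kappa)$ Taylor terms of the response to an initial condition and a dither decay geometrically, then a ball is recurrent (Theorem~\ref{thm:jet}). Here $\kappa=\sqrt{k}M/\mu$, where $k$ is the horizon, $M$ the prior bound and $\mu$ the dither amplitude.
\item We show that this condition can be tested with $\lceil\log_2\kappa\rceil\lceil\log_2(1/\beta)\rceil$ trajectories, with probability of false acceptance at most $\beta$, under adversarial errors of size $M\kappa^{-O(1)}$ (Theorem~\ref{thm:sound}, Corollary~\ref{cor:roa}). The total number of samples can be far below $d$, too few to determine even the Jacobian.
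\item For analytic systems, the certified radius is within $\tilde O(\sqrt d)$ of the radius of any robustly recurrent complex ball. It is within a square root of a logarithm of the radius of any such polydisc (Corollary~\ref{cor:analytic}). With several centers, the test reaches any compact subset of the ROA (Theorem~\ref{thm:multi}).
\item We prove that the dependence on smoothness has the right exponent, that some power of $d$ must be lost in the radius, and that competing with the largest real ball in the ROA is NP-hard (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients have precedents. Separating Volterra orders by varying the amplitude is classical~\cite{boyd}. Absorbing a remainder into the argument of a Taylor polynomial resembles shrink wrapping~\cite{makino}; here the remainder is absorbed by the dither, over the whole horizon at once. Bounding a norm from random probes goes back to Dixon~\cite{dixon} for matrices. Restriction to lines is used in low-degree testing~\cite{rubinfeld} and in growth estimates for entire functions~\cite{sibony}. Dimension-free distributional inequalities were proved for polynomials in~\cite{cw}, whose result we use, and for bounded analytic functions in~\cite{nsv}. The latter do not apply directly, because boundedness of the $k$-step map on a ball is what we need to prove.

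\subsubsection{Organization}
Section~\ref{sec:form} sets up the problem. Section~\ref{sec:jet} derives recurrence from finitely many derivatives. Section~\ref{sec:learn} presents the test and its guarantees. Section~\ref{sec:ex} contains an example and the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}
Let $\dot x=f(x)$ be a locally Lipschitz, forward complete system on $\RR^d$ with $f(0)=0$ and flow $\phi$. Sampling with period $\tau_s$ gives
\begin{equation}
x_{j+1}=F(x_j),\qquad F:=\phi(\tau_s,\cdot).
\end{equation}
Only $F$ is used below, so the results apply to any discrete-time system with $F(0)=0$.

We write $|\cdot|$ for the Euclidean norm, $\B_\rho(x)$ for the closed real Euclidean ball, and $\B_\rho:=\B_\rho(0)$. The size of the operating region is measured in a norm $\|\cdot\|$, which is either the Euclidean or the maximum norm. In both cases $\|x\|\le|x|\le\sqrt d\,\|x\|$. The $l$-th Taylor coefficient at $t=0$ is denoted by $[t^l]$.

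\subsection{Region of Attraction}
\begin{definition}[Region of Attraction]
The ROA of the origin is $\A:=\{x:\ F^j(x)\to0\text{ as }j\to\infty\}$.
\end{definition}
This is also the ROA of the flow, since $\phi(t,x)\to0$ as $x\to0$, uniformly in $t\in[0,\tau_s]$.

\begin{definition}[$k$-Recurrent Set~\cite{shen}]
A set is $k$-recurrent if each of its points is mapped back into it by one of $F,\dots,F^k$.
\end{definition}
We want to certify that $\B_\rho$ is $k$-recurrent and contained in $\A$. Our only prior information is the following.

\begin{assumption}\label{as:smooth}
For a known integer $n\ge1$ and known $R,M>0$, the map $F$ is $C^{n+1}$ on $\{\|x\|<R\}$, and there
\begin{equation}\label{eq:smooth}
|D^lF(x)[v_1,\dots,v_l]|\le l!\,MR^{-l}\,\|v_1\|\cdots\|v_l\|
\end{equation}
for $2\le l\le n+1$.
\end{assumption}

\begin{remark}\label{rem:analytic}
Suppose $F$ extends holomorphically to $\{z\in\CC^d:\|z\|<4R\}$ with $|F|\le M$. Then Assumption~\ref{as:smooth} holds for every $n$. Indeed, for unit vectors $v_i$, Cauchy's estimate for $F(x+\sum_i\zeta_iv_i)$ on $|\zeta_i|\le3R/l$ gives the bound $M(l/3R)^l\le l!\,MR^{-l}$. For a flow, it suffices that $f$ be holomorphic with $\tau_s\|f\|\le R$ on $\{\|z\|<5R\}$, and then $M=5R\sqrt d$ works.
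\end{remark}

\subsection{Samples and Dither}
A \emph{sample} at a real state $x$ with $\|x\|<R$ returns $F(x)+\xi$, where the error satisfies $|\xi|\le\nu$ and may be chosen adversarially. A \emph{dithered trajectory} of length $k$ consists of $k$ samples, each taken at the previous answer plus a small displacement of our choice. Thus the only operation required is to run the system for one sampling period from a chosen state.

\section{Recurrence from Finitely Many Derivatives}\label{sec:jet}
Fix a horizon $k\ge1$, a radius $\rho>0$ and a dither amplitude $\mu>0$. Let $F_0,\dots,F_{k-1}$ satisfy Assumption~\ref{as:smooth} and vanish at the origin. Until Section~\ref{sec:multi} the reader may take $F_j=F$.

\begin{definition}[Dithered Response]
For an input $u=(u_0,\dots,u_k)\in\RR^{\bar d}$, where $\bar d:=d(k+1)$, set
\begin{equation}\label{eq:resp}
x_0(u)=\rho u_0,\qquad x_{j+1}(u)=F_j(x_j(u))+\mu u_{j+1}.
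\end{equation}
The response is \emph{defined} at $u$ if $\|x_j(u)\|<R$ for all $j<k$.
\end{definition}

The response is defined and $C^{n+1}$ near $u=0$. Its Taylor polynomial there is
\[
T_j(u)=\sum_{l=1}^nH_{j,l}(u),
\]
with $H_{j,l}$ homogeneous of degree $l$. Given a terminal scale $\Delta>0$, we use the weighted norms $\|x\|_j:=\|x\|/R$ for $j<k$ and $\|x\|_k:=|x|/\Delta$. Finally,
\begin{equation}\label{eq:kappa}
\kappa:=\max\{2,\ \sqrt k\,M/\mu\}.
\end{equation}

We first show that one step of the dynamics sends a polynomial curve with decaying coefficients to a nearly polynomial curve.

\begin{lemma}\label{lem:comp}
Let $P(t)=\sum_{l=1}^na_lt^l$ with $\|a_l\|\le R\theta^l$ and $0<\theta\le1/8$. Then for $|t|\le1$ we have $\|P(t)\|<R$ and
\[
|(F_j\circ P)^{(n+1)}(t)|\le(n+1)!\,M(4\theta)^{n+1}.
\]
\end{lemma}
\begin{proof}
Summing the geometric series gives $\|P(t)\|\le R/7$. Write $P(t+s)-P(t)=\sum_{b=1}^nq_bs^b$. Then $\|q_b\|\le R\,[s^b]\varphi$, where
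\[
\varphi(s):=\sum_{l\ge1}\theta^l\big((1+s)^l-1\big).
\]
By the chain rule, $(F_j\circ P)^{(n+1)}(t)/(n+1)!$ equals
\[
\sum_{i=2}^{n+1}\frac1{i!}\sum_{b_1+\dots+b_i=n+1}D^iF_j(P(t))[q_{b_1},\dots,q_{b_i}].
\]
The term $i=1$ is absent because $\deg P\le n$. By \eqref{eq:smooth}, the norm of this sum is at most $M\,[s^{n+1}]\sum_{i\ge2}\varphi^i$. At $s=1/(4\theta)$,
\[
\varphi(s)=\frac1{3/4-\theta}-\frac1{1-\theta}\le\frac{16}{35}<\frac12,
\]
so $\sum_{i\ge2}\varphi(s)^i\le1$. This series has nonnegative coefficients, so its coefficient of order $n+1$ is at most $(4\theta)^{n+1}$.
\end{proof}

The Taylor polynomials therefore satisfy \eqref{eq:resp} up to a defect that is exponentially small in $n$. Propagating the defect with a Lipschitz constant would amplify it exponentially in $k$. Instead, we cancel it with the dither.

\begin{theorem}\label{thm:jet}
Let $0<\lambda\le\frac1{16}\kappa^{-1/(n+1)}$, and suppose that
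\begin{equation}\label{eq:jet}
\|H_{j,l}(p)\|_j\le\lambda^l
\end{equation}
for all $0\le j\le k$, $1\le l\le n$ and all unit vectors $p\in\RR^{\bar d}$. Then the response is defined at every $u$ with $|u|\le1$, and $\|x_j(u)\|_j\le3\lambda|u|$ for all $j\le k$.
\end{theorem}
\begin{proof}
Fix $0<|u|\le1$ and let $|z|\le2|u|$. For $j<k$, the curve $t\mapsto T_j(tz)$ satisfies the hypothesis of Lemma~\ref{lem:comp} with $\theta=2\lambda|u|\le1/8$. Hence the defect
\[
E_j(z):=F_j(T_j(z))+\mu z_{j+1}-T_{j+1}(z)
\]
is well defined and continuous in $z$.

The response satisfies \eqref{eq:resp} exactly, and $T_j(tz)=x_j(tz)+O(t^{n+1})$. So the derivatives of $t\mapsto E_j(tz)$ up to order $n$ vanish at $t=0$. Its derivative of order $n+1$ is that of $F_j(T_j(tz))$. Taylor's theorem and Lemma~\ref{lem:comp} give $|E_j(z)|\le M(8\lambda|u|)^{n+1}$. The vector
\[
\eta(z):=\mu^{-1}\big(0,E_0(z),\dots,E_{k-1}(z)\big)
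\]
therefore satisfies $|\eta(z)|\le\kappa(8\lambda)^{n+1}|u|\le|u|$.

It follows that $z\mapsto u+\eta(z)$ maps the ball $\{|z|\le2|u|\}$ continuously into itself. Let $z$ be a fixed point, which exists by Brouwer's theorem. Then $T_0(z)=\rho z_0=\rho u_0$, and
\begin{align*}
T_{j+1}(z)&=F_j(T_j(z))+\mu\,(z-\eta(z))_{j+1}\\
&=F_j(T_j(z))+\mu u_{j+1}.
\end{align*}
Thus $x_j(u)=T_j(z)$ for every $j$. By \eqref{eq:jet}, $\|T_j(z)\|_j\le\sum_{l\ge1}(2\lambda|u|)^l\le3\lambda|u|$.
\end{proof}

When $n\ge\log_2\kappa$, one may take $\lambda=1/32$. The horizon, the dither amplitude and the prior bound then affect only the number of terms to be inspected. However, \eqref{eq:jet} still involves all directions of a high-dimensional space. The next section tests it along a few.

\section{Learning Recurrent Sets from Random Lines}\label{sec:learn}
The test takes as input $\rho,\mu,k$, a target radius $\delta>0$ and a confidence parameter $\beta\in(0,1)$. Let $K\ge1$ be the universal constant of Lemma~\ref{lem:anti} below, and let $c:=1/(272K)$. We set
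\begin{equation}\label{eq:par}
\begin{aligned}
\theta&:=c\,\kappa^{-1/(n+1)},&\Delta&:=\delta\,\kappa^{1/(n+1)},\\
h&:=\min\{1,2^n/\kappa\},&m&:=\lceil\log_2(1/\beta)\rceil,
\end{aligned}
\end{equation}
and use the amplitudes $t_i:=hi/n$, $0\le i\le n$. Throughout this section the sampling errors satisfy
\begin{equation}\label{eq:noise}
\nu\le\frac{\mu}{\sqrt k}\Big(\frac{h\theta}{8}\Big)^n.
\end{equation}

\paragraph*{Algorithm Summary}
We draw a Gaussian input $g$ and record one dithered trajectory for each input $t_ig$. At every step we interpolate the recorded states as a polynomial in the amplitude. The line spanned by $g$ is a \emph{counter-example} if a trajectory leaves the operating region or a coefficient is too large. The test accepts if $m$ lines produce no counter-example. Algorithm~\ref{alg} uses at most $mn$ trajectories of length $k$, and its arithmetic cost is linear in $d$.

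\begin{algorithm}[t]
\caption{Testing a ball along random lines}\label{alg}
\For{each of $m$ independent rounds}{
Draw a standard Gaussian $g=(g_0,\dots,g_k)\in\RR^{\bar d}$\\
\For{$i=1,\dots,n$}{
$y_{0,i}\leftarrow\rho t_ig_0$\\
\For{$j=0,\dots,k-1$}{
\lIf{$\|y_{j,i}\|\ge R$}{reject}
$y_{j+1,i}\leftarrow(\text{sample of }F_j\text{ at }y_{j,i})+\mu t_ig_{j+1}$
}}
For each $j\le k$, find $P_j(t)=\sum_{l=1}^na_{j,l}t^l$ with $P_j(t_i)=y_{j,i}$\\
\lIf{$\|a_{j,l}\|_j>\theta^l$ for some $j,l$}{reject}
}
Accept
\end{algorithm}

\subsection{Classification of sample lines}
The coefficients $a_{j,l}$ are not known to approximate $H_{j,l}(g)$, since nothing prevents the true response from behaving wildly between the amplitudes $t_i$. We will show instead that, on a line that passes, the interpolants are the \emph{exact} response to a slightly curved input. We need two elementary interpolation bounds.

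\begin{lemma}\label{lem:interp}
The following hold for functions with values in a finite-dimensional normed space, and for $1\le l\le n$.
\begin{enumerate}
\item[(i)] If $Q$ is a polynomial of degree at most $n$ with $Q(0)=0$ and $\|Q(t_i)\|\le A$ for all $i$, then $\|[t^l]Q\|\le(8/h)^nA$.
\item[(ii)] If $E\in C^{n+1}[0,h]$ vanishes at $t_0,\dots,t_n$ and $\|E^{(n+1)}\|\le(n+1)!\,A$, then $\|[t^l]E\|\le2^{n+1}hA$.
\end{enumerate}
\end{lemma}
\begin{proof}
By applying linear functionals we may assume scalar values.

(i) For $h=1$ and $i\ge1$, the absolute values of the coefficients of the Lagrange polynomial $\prod_{b\ne i}(nt-b)/(i-b)$ sum to
\[
\frac{\prod_{b\ne i}(n+b)}{i!\,(n-i)!}\le\binom{2n}{n}\binom ni.
\]
The sum over $i$ is at most $8^n$. Rescaling to general $h$ costs a factor $h^{-l}\le h^{-n}$.

(ii) By Rolle's theorem, $E^{(l)}$ has $n+1-l$ distinct zeros in $[0,h]$. The interpolation remainder formula for $E^{(l)}$ then gives $|E^{(l)}(0)|/l!\le\binom{n+1}{l}h^{n+1-l}A$.
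\end{proof}

\begin{lemma}\label{lem:line}
If the line of $g$ is not a counter-example, there is a polynomial $\eta(t)=\sum_{l=1}^n\eta_lt^l$ with $\eta_l\in\RR^{\bar d}$ and $|\eta_l|\le(17\theta)^n$ such that
\[
a_{j,l}=[t^l]\,T_j\big(tg-\eta(t)\big)\qquad(j\le k,\ l\le n).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:comp} applies to $P_j$ for $j<k$, so
\[
E_j(t):=F_j(P_j(t))+\mu tg_{j+1}-P_{j+1}(t)
\]
is $C^{n+1}$ on $[-1,1]$, with $|E_j^{(n+1)}|\le(n+1)!\,M(4\theta)^{n+1}$. Moreover $E_j(0)=0$ and $|E_j(t_i)|\le\nu$. Let $Q_j$ interpolate $E_j$ at $t_0,\dots,t_n$. Applying Lemma~\ref{lem:interp}(i) to $Q_j$ and Lemma~\ref{lem:interp}(ii) to $E_j-Q_j$ gives
\[
|[t^l]E_j|\le(8/h)^n\nu+hM(8\theta)^{n+1}.
\]
Put $\bar\eta(t):=\mu^{-1}(0,E_0(t),\dots,E_{k-1}(t))$, and let $\eta$ be its Taylor polynomial of degree $n$. By \eqref{eq:noise} and $\kappa h\le2^n$,
\[
|\eta_l|\le\theta^n+\kappa h(8\theta)^{n+1}\le\theta^n+(16\theta)^n\le(17\theta)^n.
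\]
Since $P_0(t)=\rho tg_0$, the definition of $E_j$ says that $P_j(t)=x_j(tg-\bar\eta(t))$. This input is $O(t)$, so $P_j(t)=T_j(tg-\eta(t))+O(t^{n+1})$.
\end{proof}

\subsection{Bound on the probability of false acceptance}
The perturbation $\eta$ depends on $g$ in an arbitrary way. We therefore need to know that a large Taylor term stays visible along a random direction under \emph{every} small perturbation, with constants free of the dimension.

We use the inequality of Carbery and Wright~\cite[Thm.~8, with $q=1$]{cw}: there is a universal $C_{\rm cw}\ge1$ such that, for every nonzero real polynomial $\Phi$ of degree at most $s$, a standard Gaussian $g$ and every $\epsilon>0$,
\begin{equation}\label{eq:cw}
\PP\big(|\Phi(g)|^{1/s}\le\epsilon\,\EE|\Phi(g)|^{1/s}\big)\le C_{\rm cw}\,\epsilon.
\end{equation}

\begin{lemma}\label{lem:anti}
There is a universal $K\ge1$ with the following property. Let $\Psi=\sum_{l=1}^n\psi_l$, where $\psi_l$ is a real homogeneous polynomial of degree $l$ on $\RR^{\bar d}$. Let $0<\vartheta\le1/K$, and suppose $|\psi_l(p)|\ge(K\vartheta)^l$ for some $l$ and some unit vector $p$. Then there is a set $G$ of standard Gaussian measure at least $1/2$ such that, for all $g\in G$ and all $\eta(t)=\sum_{l=1}^n\eta_lt^l$ with $|\eta_l|\le\vartheta^n$,
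\[
\big|[t^l]\,\Psi(tg-\eta(t))\big|>\vartheta^l\quad\text{for some }l\le n.
\]
\end{lemma}
\begin{proof}
For $z\in\CC^{\bar d}$ let $N(z):=\max_l|\psi_l(z)|^{1/l}$, and put $\Lambda:=\EE N(g)>0$. The function $N$ is continuous, and it is subharmonic on every complex line.

\emph{Step 1: complex combinations.} For real vectors $x,y$ and $a,b\in\CC$ we claim that
\begin{equation}\label{eq:circle}
N(ax+by)\le2\sqrt{|a|^2+|b|^2}\int_0^{2\pi}\!\!N(x\cos\alpha+y\sin\alpha)\frac{d\alpha}{2\pi}.
\end{equation}
The binary form $\psi_l(ax+by)$, if nonzero, is a product of $l$ factors $\gamma_1(a+\mathrm ib)+\gamma_2(a-\mathrm ib)$. By Jensen's formula, the modulus of such a factor has geometric mean $\max\{|\gamma_1|,|\gamma_2|\}$ over $(a,b)=(\cos\alpha,\sin\alpha)$. At a general $(a,b)$, its modulus is at most $2\sqrt{|a|^2+|b|^2}$ times this number. Multiplying the factors, taking $l$-th roots and bounding the geometric mean by the arithmetic mean proves \eqref{eq:circle}.

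Let $g,g',g''$ be independent standard Gaussians and $Z:=(g'+\mathrm ig'')/\sqrt2$. The sum $g+Z$ has the law of $\sqrt{3/2}\,g'+\mathrm ig''/\sqrt2$. Since $g'\cos\alpha+g''\sin\alpha$ is standard Gaussian, \eqref{eq:circle} gives
\begin{equation}\label{eq:moments}
\EE N(Z)\le2\Lambda,\qquad\EE N(g+Z)\le2\sqrt2\,\Lambda.
\end{equation}

\emph{Step 2: unit shifts.} For $z,v\in\CC^{\bar d}$ with $|v|\le1$ we claim that
\begin{equation}\label{eq:shift}
N(z+v)\le55\,\EE N(z+Z).
\end{equation}
Write $v=|v|\hat v$ with $|\hat v|=1$, and decompose $Z=Z_1\hat v+Z^\perp$ orthogonally. The vector $Z^\perp$ is independent of $Z_1$, and its law is invariant under multiplication by $e^{\mathrm i\alpha}$. By the sub-mean value property on circles, $\EE N(z+Z)\ge\EE N(z+Z_1\hat v)$. The density of $Z_1$ is at least $e^{-4}/\pi$ on the unit disc centered at $|v|$. The sub-mean value property on that disc gives \eqref{eq:shift}, as $e^4<55$.

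Let $S(g):=\max\{N(g+v):v\in\CC^{\bar d},\,|v|\le1\}$. From \eqref{eq:moments} and \eqref{eq:shift},
\begin{equation}\label{eq:S}
K\vartheta\le N(p)\le110\Lambda,\qquad\EE S(g)\le156\Lambda.
\end{equation}

\emph{Step 3: the set $G$.} Take $s=2\cdot n!$ and $\Phi=\sum_l\psi_l^{s/l}$. All exponents are even, so $N\le\Phi^{1/s}\le2N$ on $\RR^{\bar d}$. With $C_0:=2C_{\rm cw}$, inequality \eqref{eq:cw} gives $\PP(N(g)\le\epsilon\Lambda)\le C_0\epsilon$. Define
\[
b:=\frac{\Lambda}{4C_0},\qquad B:=5000C_0,\qquad K:=8B,
\]
and $G:=\{g:\ N(g)>b,\ 2S(g)\le Bb\}$. The first condition fails with probability at most $1/4$. So does the second, by \eqref{eq:S} and Markov's inequality. Also by \eqref{eq:S},
\begin{equation}\label{eq:small}
K\vartheta\le440C_0b\le Bb,\qquad\text{so}\qquad\vartheta\le b/8.
\end{equation}

\emph{Step 4: the perturbation.} Let $g\in G$, and let $t\in\CC$ have modulus $\varrho:=1/(Bb)$. On the complex unit ball, the polynomial $v\mapsto\Psi(t(g+v))$ is bounded by $\sum_l(\varrho S(g))^l\le1$. By the Schwarz lemma, it differs from its value at $v=0$ by at most $2|v|$. We take $v=-\eta(t)/t$. By \eqref{eq:small} and $\vartheta\le1/K$,
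\[
|v|\le n\big(\vartheta\max\{1,\varrho\}\big)^n\le nK^{-n}\le1.
\]
Cauchy's estimate on $|t|=\varrho$ now yields, for $l\le n$,
\begin{align*}
\big|[t^l]\Psi(tg-\eta(t))-\psi_l(g)\big|&\le2nK^{-n}(Bb)^l\\
&\le2n8^{-n}b^l\le b^l/4.
\end{align*}
Since $N(g)>b$, some $l$ has $|\psi_l(g)|>b^l$. For that $l$, the perturbed coefficient exceeds $\frac34b^l>\vartheta^l$ in modulus.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:sound}
Let the maps $F_j$ vanish at $0$ and satisfy Assumption~\ref{as:smooth}, and let \eqref{eq:noise} hold. Consider the statement that, for all $|u|\le1$, the response is defined and
\begin{equation}\label{eq:goal}
\|x_j(u)\|\le\tfrac15R|u|\quad(j<k),\qquad|x_k(u)|\le\tfrac15\delta|u|.
\end{equation}
If this statement is false, Algorithm~\ref{alg} accepts with probability at most $\beta$.
\end{theorem}
\begin{proof}
Let $\vartheta:=17\theta$ and $\lambda:=K\vartheta=\frac1{16}\kappa^{-1/(n+1)}$. Then $\vartheta\le1/K$, $3\lambda\le1/5$ and $3\lambda\Delta\le\delta/5$. If \eqref{eq:jet} held, Theorem~\ref{thm:jet} would give \eqref{eq:goal}. So there are $j$, $l$ and a unit vector $p$ with $\|H_{j,l}(p)\|_j>\lambda^l$.

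Choose a real linear functional $\ell$ with $|\ell(x)|\le\|x\|_j$ and $\ell(H_{j,l}(p))>\lambda^l$. Apply Lemma~\ref{lem:anti} to $\Psi=\ell\circ T_j$. The resulting set $G$ depends only on the system and the parameters.

If the line of $g$ is not a counter-example, Lemma~\ref{lem:line} provides $\eta$ with $|\eta_i|\le\vartheta^n$ such that, for all $i\le n$,
\[
\big|[t^i]\Psi(tg-\eta(t))\big|=|\ell(a_{j,i})|\le\theta^i\le\vartheta^i.
\]
Hence $g\notin G$, whatever the sampling errors were. Acceptance thus requires $m$ independent Gaussians to miss $G$, which has probability at most $2^{-m}\le\beta$.
\end{proof}

\begin{corollary}\label{cor:roa}
Take $F_j=F$ and $\delta=\rho$. Then \eqref{eq:goal} implies that the origin is exponentially stable, that $\B_\rho$ is $k$-recurrent, and that $\B_\rho\subseteq\A$. If any of these fails, Algorithm~\ref{alg} accepts with probability at most $\beta$.

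If $n=\lceil\log_2\kappa\rceil$, then $h=1$, $\theta\ge c/2$, errors of size $M\kappa^{-O(1)}$ are allowed, and the number of trajectories is at most
\[
\lceil\log_2\kappa\rceil\,\lceil\log_2(1/\beta)\rceil.
\]
\end{corollary}
\begin{proof}
For $x\in\B_\rho$ take $u=(x/\rho,0,\dots,0)$. Then \eqref{eq:goal} gives $|F^k(x)|\le|x|/5$ and $\|F^j(x)\|\le R|x|/(5\rho)$ for $j<k$. Iterating proves the three properties. The last claims follow from \eqref{eq:par}, \eqref{eq:noise} and $\mu/\sqrt k\ge M/\kappa$.
\end{proof}

The probability here is only over the directions drawn by the algorithm. No exceptional set of initial conditions remains. Since \eqref{eq:goal} covers all inputs, it also shows that $\B_{\rho/2}$ stays recurrent under any disturbance whose $\ell_2$ norm over each window of $k$ steps is at most $\mu/2$.

\begin{remark}\label{rem:exact}
Our value of $c$ is very small, and we have not optimized it. If a differentiable simulator supplies $a_{j,l}=H_{j,l}(g)$ exactly, Theorem~\ref{thm:sound} holds with $c=1/48$. Indeed, take $\lambda=3\theta$, and write $g=g^\perp+sp$ with $g^\perp\perp p$. As a polynomial in $s$, $\ell(H_{j,l}(g))$ has leading coefficient larger than $\lambda^l$. By P\'olya's theorem, a monic polynomial of degree $l$ has modulus at most $\epsilon^l$ on a real set of length at most $4\epsilon$~\cite[Ch.~5]{ransford}. So a line passes only for $s$ in a set of length at most $4/3$, whose Gaussian measure is below $1/2$.
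\end{remark}

\subsection{Acceptance guarantee}
We next show that the test accepts at the scale on which the actual response is smooth. For $y=(x_0,w_1,\dots,w_k)$, let $X_j(y)$ solve $x_{j+1}=F_j(x_j)+w_{j+1}$. Put
\[
\U:=\{y:\ \|x_0\|\le r,\ \|w_j\|\le\omega\text{ for all }j\}.
\]

\begin{definition}[Regular Response]
The response is $(r,\omega)$-regular if, for all $y,v\in\U$, we have $\|X_j(y)\|<R$ for $j<k$, and
\[
\|D^lX_j(y)[v,\dots,v]\|_j\le l!\qquad(j\le k,\ 1\le l\le n+1).
\]
\end{definition}

Let $\Gamma:=\sqrt d+\sqrt{2\ln(m(k+1)/\beta)}$ for the Euclidean norm, and $\Gamma:=\sqrt{2\ln(2dm(k+1)/\beta)}$ for the maximum norm. By standard Gaussian tail bounds and a union bound, all the blocks $g_j$ drawn by the algorithm satisfy $\|g_j\|\le\Gamma$ with probability at least $1-\beta$.

\begin{theorem}\label{thm:complete}
Suppose the response is $(r,\omega)$-regular, $\rho\le\theta r/(8\Gamma)$ and $\mu\le\theta\omega/(8\Gamma)$. Then, under \eqref{eq:noise}, Algorithm~\ref{alg} accepts with probability at least $1-\beta$.
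\end{theorem}
\begin{proof}
Suppose all $\|g_j\|\le\Gamma$. Then $y:=(\rho g_0,\mu g_1,\dots,\mu g_k)$ lies in $(\theta/8)\,\U$. The curve $\gamma_j(t):=X_j(ty)$ thus satisfies $\|\gamma_j^{(l)}\|_j\le l!\,(\theta/8)^l$ on $[0,1]$ for $1\le l\le n+1$.

The sampling errors act as an extra disturbance in $(\nu/\omega)\,\U$, where $\nu/\omega\le\frac18(h\theta/8)^n$. The total input stays in $\U$. So no trajectory leaves the operating region, and $\|y_{j,i}-\gamma_j(t_i)\|_j\le\nu/\omega$.

Let $\bar P_j$ interpolate $\gamma_j$ at $t_0,\dots,t_n$. Apply Lemma~\ref{lem:interp}(ii) to $\gamma_j-\bar P_j$ and Lemma~\ref{lem:interp}(i) to $P_j-\bar P_j$. This gives
\[
\|a_{j,l}\|_j\le(\theta/8)^l+(\theta/4)^{n+1}+\theta^n/8\le\theta^l.\qedhere
\]
\end{proof}

For analytic systems, regularity follows from recurrence of a complex ball. Complex states appear only in this benchmark; the algorithm never samples them.

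\begin{corollary}\label{cor:analytic}
Let $F$ be as in Remark~\ref{rem:analytic}. Suppose that every complex solution of $z_{j+1}=F(z_j)+w_{j+1}$ with $\|z_0\|\le r_0$ and $\|w_j\|\le\omega_0$ satisfies
\[
\|z_j\|<R\quad(j\le k_0),\qquad\|z_{k_0}\|\le r_0/2.
\]
Then, for suitable $k$, $\mu$ and $n$, Algorithm~\ref{alg} accepts the radius
\[
\rho=\delta=\frac{c\,r_0}{32\,\Gamma}
\]
with probability at least $1-\beta$. It uses
\[
O\big(\log(2+dk\Gamma M/\omega_0)\big)\cdot\lceil\log_2(1/\beta)\rceil
\]
trajectories of length $k=O(k_0\log(2d\Gamma))$.
\end{corollary}
\begin{proof}
Let $k=qk_0$, where $q$ is the least positive integer with $2^q\ge32\sqrt d\,\Gamma/c$. It exists because $\Gamma$ grows only logarithmically with $k$, and minimality gives $2^q\le64\sqrt d\,\Gamma/c$.

By the Schwarz lemma, if $s\le1$, $\|z_0\|\le sr_0$ and $\|w_j\|\le s\omega_0$, then $\|z_{k_0}\|\le sr_0/2$. Hence, for $\|z_0\|\le r_0$ and $\|w_j\|\le2^{-q}\omega_0$, induction gives $\|z_{ik_0}\|\le2^{-i}r_0$ for $i\le q$. In particular $\|z_j\|<R$ throughout, and $|z_k|\le\sqrt d\,2^{-q}r_0\le\rho\le\Delta$.

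Take $r=r_0/2$ and $\omega=2^{-q-1}\omega_0$. For $y,v\in\U$, the holomorphic function $\zeta\mapsto X_j(y+\zeta v)$ is bounded by $1$ in $\|\cdot\|_j$ on $|\zeta|\le1$. By Cauchy's estimate the response is $(r,\omega)$-regular for every $n$.

Finally, let $\mu=c\,2^{-q}\omega_0/(32\Gamma)$ and $n=\lceil\log_2\kappa\rceil$. Then $\theta\ge c/2$, so Theorem~\ref{thm:complete} applies. Moreover $\kappa=O(1+\sqrt{dk}\,\Gamma^2M/\omega_0)$, which gives the count.
\end{proof}

The radius in Corollary~\ref{cor:analytic} involves neither $M$ nor $\omega_0$. Overestimating $M$ by a factor $2^s$ costs only about $s$ more trajectories per line and $O(s)$ more bits of accuracy. Soundness does not require knowing $r_0$, $k_0$ or $\omega_0$. One may halve $\rho$ and $\mu$, and double $k$ as in~\cite{shen}, in any adaptive order. If the $i$-th call uses confidence parameter $\beta/(i(i+1))$, the probability of ever accepting falsely is at most $\beta$.

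\subsection{Multiple center points}\label{sec:multi}
A single ball may be a poor approximation of $\A$. Following~\cite{shen}, we add balls with other centers. Suppose that Assumption~\ref{as:smooth} holds, and samples can be taken, on a larger open set $\mathcal X$ in place of $\{\|x\|<R\}$.

Given a center $x_c$, record an undithered trajectory $\bar y_0=x_c$, $\bar y_{j+1}=F(\bar y_j)+\xi_j$. We require that $\{\|x-\bar y_j\|<R\}\subseteq\mathcal X$ for $j<k$. Then run Algorithm~\ref{alg} on
\[
F_j(x):=F(\bar y_j+x)-F(\bar y_j).
\]
If all errors are at most $\nu/2$, subtracting $\bar y_{j+1}$ from a sample at $\bar y_j+x$ gives a sample of $F_j$ with error at most $\nu$.

\begin{theorem}\label{thm:multi}
(i) If $\B_\delta(\bar y_k)\subseteq\A$ and $\B_{\rho/2}(x_c)\not\subseteq\A$, the test accepts with probability at most $\beta$.

(ii) Suppose that samples are exact and that $DF(0)$ has spectral radius below one. Let $\mathcal K\subset\A$ be compact, and let $\mathcal X$ contain the $R$-neighborhood of its forward orbit. Then finitely many calls, with confidence parameters summing to $\beta$, certify a union of balls containing $\mathcal K$ with probability at least $1-\beta$.
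\end{theorem}
\begin{proof}
(i) For $x\in\B_{\rho/2}(x_c)$, the deviation $F^j(x)-\bar y_j$ is the response to $u_0=(x-x_c)/\rho$ and $u_{j+1}=-\xi_j/\mu$. By \eqref{eq:noise}, $|u|\le1$. If \eqref{eq:goal} held, then $F^k(x)\in\B_\delta(\bar y_k)\subseteq\A$ for all such $x$, a contradiction. Now apply Theorem~\ref{thm:sound}, conditionally on the recorded trajectory.

(ii) Fix $n$, $k$ and $\sigma\in(0,1]$, put $\mu=\sigma\rho$, and let $\rho\to0$. Then $\theta$ is of order $\rho^{1/(n+1)}$. When all $\|g_j\|\le\Gamma$, Lemma~\ref{lem:interp}(ii) gives
\[
a_{j,l}=H_{j,l}(g)+O\big((\Gamma\rho)^{n+1}\big)=O\big((\Gamma\rho)^l\big),
\]
uniformly over centers in $\mathcal K\cup\{0\}$. The test requires $\|a_{j,l}\|\le R\theta^l$ for $j<k$, and $|a_{k,l}|\le c\,\delta\theta^{l-1}$.

At the origin we use $\delta=\rho$ and confidence parameter $\beta/2$. All requirements hold for small $\rho$, except possibly $|a_{k,1}|\le c\rho$. Here $a_{k,1}=\rho DF(0)^kg_0+O(\sigma\rho)+o(\rho)$. So this requirement also holds if we first take $k$ large, then $\sigma$ small, then $\rho$ small. This certifies a ball $\B_{\rho_0}$.

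Convergence to an exponentially stable equilibrium is uniform on compact subsets of $\A$. Choose a new $k$ with $F^k(\mathcal K)\subseteq\B_{\rho_0/2}$, and set $\delta=\rho_0/2$. Cover $\mathcal K$ by $O(\rho^{-d})$ balls of radius $\rho/2$ centered in $\mathcal K$, and divide the remaining $\beta/2$ evenly among them. Then $\Gamma=O(\sqrt{\log(1/\rho)})$, so $\Gamma\rho/\theta\to0$ and all requirements hold for small $\rho$.
\end{proof}

The number of centers in (ii) can be exponential in $d$. The logarithmic bound is a bound per ball.

\section{Examples and Lower Bounds}\label{sec:ex}
\subsection{A large network}
Consider
\[
F(x)=(1-\epsilon)x+\epsilon W(x_1^2,\dots,x_d^2)^\top,\qquad0<\epsilon\le1/2,
\]
where the unknown matrix $W$ has absolute row sums at most one. Use the maximum norm, $R=1$, and any $M\ge16\sqrt d$.

For complex $\|z\|\le1/2$ we have $\|F(z)\|\le(1-\epsilon/2)\|z\|$. With disturbances bounded by $\omega_0=\epsilon/16$, this gives $\|z_j\|\le\frac18+\frac38(1-\epsilon/2)^j$. So Corollary~\ref{cor:analytic} applies with $r_0=1/2$ and $k_0=\lceil3/\epsilon\rceil$. For fixed $\beta$, a radius of order $1/\sqrt{\log(d/\epsilon)}$ is certified from $O(\log(M/\epsilon))$ trajectories.

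For $W=I$ the coordinate vectors are fixed points, so no radius above $1$ is valid. By comparison, exact knowledge of $DF(0)$ together with \eqref{eq:smooth} cannot certify the radius $\epsilon/M$, because $x_1\mapsto(1-\epsilon)x_1+Mx_1^2$ has a fixed point there.

\subsection{What cannot be improved}
Our radius falls short of the largest ball in $\A$ in three ways: by the factor $\kappa^{-1/(n+1)}$, by the factor $\Gamma$, and through the complex benchmark. Each has a corresponding obstruction.

We work with discrete-time maps, the Euclidean norm, $R=1$ and $\rho<1$. A \emph{verifier} for a class of maps is a randomized adaptive algorithm that accepts with probability at most $1/3$ whenever $F$ is in the class and $\B_\rho\not\subseteq\A$. It \emph{certifies} $F$ if it accepts $F$ with probability at least $2/3$.

\begin{theorem}\label{thm:lower}
(a) Consider the class of Assumption~\ref{as:smooth} with $M=1$, exact samples, and $F^\circ(x)=(1-\epsilon)x$ with $0<\epsilon<1$. If $\rho\ge4000\,\epsilon^{1/n}$, every verifier needs at least $\frac13e^{3d/8}$ samples to certify $F^\circ$. On the other hand, Algorithm~\ref{alg} certifies $F^\circ$ from $2n$ trajectories at a radius
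\[
\rho=\Omega\big(\epsilon^{1/n}/(d+\log(1/\epsilon))^2\big).
\]

(b) Let $A>0$ and $\rho\ge4d^{-1/(4A+4)}$, and let $M=(4/\rho)^q$ for any integer $q\ge2$. Consider the analytic class of Remark~\ref{rem:analytic}, with errors $\nu=M^{-A}$. Every verifier needs at least $\frac16e^{\sqrt d/2}$ samples to certify $F^\circ(x)=x/2$.

(c) For each fixed integer $A\ge1$, it is NP-hard to distinguish explicit polynomial maps of degree five that have a nonzero fixed point in $\B_{d^{-A}}$ from those that satisfy $|F(x)|\le(1-d^{-O(A)})|x|$ on $\B_1$.
\end{theorem}
\begin{proof}
For the lower bounds in (a) and (b), let $p$ be uniform on the sphere of radius $\rho$. We construct a map $F_p$ in the class with $F_p(p)=p$. Call $x$ \emph{revealing} if $F^\circ(x)$ is not an admissible sample of $F_p$ at $x$. The queries made on $F^\circ$ are independent of $p$, and the run on $F_p$ can be made identical unless one of them is revealing. If each fixed $x$ is revealing with probability at most $\pi_0$, a verifier therefore needs $1/(3\pi_0)$ samples. We use the cap bound $\PP(p^\top v\ge s\rho)\le e^{-ds^2/2}$ for unit $v$~\cite[Lemma~2.2]{ball}.

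(a) Let $\chi(y):=\max\{0,1-|y|^2\}^{n+2}$, which is $C^{n+1}$, and let
\[
F_p(x):=F^\circ(x)+\epsilon\,\chi\big(2(x-p)/\rho\big)\,p.
\]
The polynomial $(1-z^\top z)^{n+2}$ is bounded by $5^{n+2}$ for complex $|z|\le2$. As in Remark~\ref{rem:analytic}, $D^l\chi$ has norm at most $l!\,e^l5^{n+2}$. For $2\le l\le n+1$, the norm of $D^lF_p/l!$ is thus at most
\[
\epsilon\,5^{n+2}(2e)^{n+1}\rho^{-n}\le\epsilon\,(500e^2/\rho)^n\le1.
\]
A revealing point is within $\rho/2$ of $p$, so it makes an angle below $\pi/6$ with $p$. Hence $\pi_0\le e^{-3d/8}$.

For the upper bound, take $\beta=1/4$, $\sigma=c/(2\bar\Gamma)$, and
\[
k=\lceil\epsilon^{-1}\ln(1/\sigma)\rceil,\quad\rho=\delta=\sigma^4\epsilon^{1/n},\quad\mu=\sigma\rho\sqrt\epsilon.
\]
Here $\bar\Gamma=O(\sqrt{d+\log(1/\epsilon)})$ is chosen so that $\bar\Gamma\ge\Gamma$ for this $k$. Since $F^\circ$ is linear, $a_{j,l}=0$ for $l\ge2$. Each $a_{j,1}$ is a centered isotropic Gaussian with coordinate variance at most $\rho^2(1-\epsilon)^{2j}+\mu^2/\epsilon$. With probability at least $3/4$, both rounds therefore have $|a_{j,1}|\le2\bar\Gamma\rho$ for $j<k$ and $|a_{k,1}|\le2\bar\Gamma\sigma\rho=\theta\Delta$. Finally, $k\le1/(\sigma^2\epsilon)$ gives
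\[
\kappa\le\frac1{\sigma^2\rho\epsilon}\le(\sigma/\rho)^{n+1},
\]
which means $2\bar\Gamma\rho\le\theta$. So the test accepts.

(b) Let $F_p(x):=\frac12x+\frac12(p^\top x/\rho^2)^q\,p$. For complex $|z|<4$ we have $|F_p(z)|\le2+M/2\le M$. If $|p^\top x|\le\rho\,d^{-1/4}$, then $|p^\top x|/\rho^2\le(\rho/4)^A$, and so $|F_p(x)-F^\circ(x)|\le\nu$. Since queries have $|x|<1$, we get $\pi_0\le2e^{-\sqrt d/2}$.

(c) We use a reduction in the style of~\cite{ahmadi}. Given a nonempty list of triples of indices, it is NP-complete to decide whether some $y\in\{0,1\}^d$ has exactly one $1$ in each triple~\cite[Problem LO4]{gj}. Let
\[
Q(y):=\sum_i(y_i^2-y_i)^2+\sum_{\{i,j,l\}}(y_i+y_j+y_l-1)^2,
\]
where the second sum runs over the list. Put $F(x):=(1-\epsilon Q(d^{A+1}x))\,x$, with $\epsilon=d^{-O(A)}$ small enough that $\epsilon Q(d^{A+1}x)\le1$ on $\B_1$.

A solution $y$ gives the nonzero fixed point $d^{-A-1}y\in\B_{d^{-A}}$. Conversely, if $Q(y)<1/400$ at some real $y$, then each $y_i$ is within $1/10$ of $\{0,1\}$, and rounding gives a solution. So if there is no solution, $|F(x)|\le(1-\epsilon/400)|x|$ on $\B_1$.
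\end{proof}

By (a), the passage from a few trajectories to exponentially many samples occurs at radius $\epsilon^{1/n}$, up to factors polynomial in $d$ and $\log(1/\epsilon)$. In particular, to certify a radius that does not deteriorate with the stability margin $\epsilon$, on the order of $\log(1/\epsilon)$ derivatives are necessary. By (b), at inverse polynomial accuracy some power of $d$ must be lost in the Euclidean case, even for a linear contraction. By (c), no polynomial-time method finds the largest real ball in $\A$ within a polynomial factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Conclusions and Future Work}\label{sec:concl}
We have shown that, for sufficiently smooth systems, recurrence of an entire ball and its containment in the ROA can be certified from logarithmically many real trajectories. A small dither removes the exponential dependence on the horizon, and random lines remove the exponential dependence on the dimension. The result is a complexity bound rather than a tuned method: the constants are poor unless derivatives are available as in Remark~\ref{rem:exact}, and we report no numerical experiments. It remains open to find the optimal power of $d$ in the radius, to treat dither that enters through only some coordinates, and to use the test for controller design.

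\end{document}
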